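# STRONG CONVERGENCE OF THE GAP FOR UNSOLVABLE SYSTEMS OF VARIATIONAL INEQUALITIES WITH CONVEX POTENTIALS BOUNDED BELOW, AND FOR CYCLIC PROJECTIONS, IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step projection method for a general system of variational inequalities produces two sequences, which escape to infinity when the system has no solution. We show that their difference still converges strongly if the space is Hilbert, the operators are Lipschitz gradients of convex functions, the step sizes are strictly below the usual thresholds, and the weighted sum of the two functions is bounded below on the constraint set. The same holds for a viscosity method with slowly varying parameters. Our theorem also shows that the individual steps of cyclic projections onto finitely many nonempty closed convex subsets of a Hilbert space always converge strongly. The main tool is a $1/n$ estimate for iterates of products of convex gradient steps. Neither the gradient structure nor the lower bound can be dropped, even in the plane, and the result on projections fails for sunny nonexpansive retractions in $\ell_p$, $p\ne2$.

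**Key Words and Phrases:** General system of variational inequalities, gap vector, cyclic projections, viscosity method, inconsistent problem.

**2010 Mathematics Subject Classification:** 47H09, 47J25, 49J40, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point mapping onto $C$. An operator $B:H\to H$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if
$$\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2,\quad\forall x,y\in H.$$
Let $B_1$ and $B_2$ have this property with constants $\alpha$ and $\beta$, and let $0<\rho<2\alpha$, $0<\eta<2\beta$. The general system of variational inequalities (GSVI) of Ceng, Wang and Yao [15] asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle\rho B_1y^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\eta B_2x^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$
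Equivalently, $x^*$ is fixed by $G:=P_C(I-\rho B_1)P_C(I-\eta B_2)$ and $y^*=P_C(I-\eta B_2)x^*$. This leads to the two-step method
$$y_n=P_C(x_n-\eta B_2x_n),\qquad x_{n+1}=P_C(y_n-\rho B_1y_n).\tag{1.2}$$

Ceng, Petruşel, Yao and Yao [14] treated (1.1) in strictly convex, 2-uniformly smooth Banach spaces, with a sunny nonexpansive retraction in place of $P_C$. They defined $y_n$ in the same way and put
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)\big[\lambda Gx_n+\mu S_nx_n+(1-\lambda-\mu)J_{r_n}x_n\big],\tag{1.3}$$
where $f$ is a contraction, the $S_n$ are nonexpansive, and the $J_{r_n}$ are resolvents of an accretive operator. Their theorem gives strong convergence of both $\{x_n\}$ and $\{y_n\}$ when a common solution exists.

We call $x_n-y_n$ the *gap*. If (1.1) is solvable, the gap of (1.2) converges strongly to $x^*-y^*$, and this vector is the same for all solutions. If (1.1) is unsolvable, then $\|x_n\|\to\infty$. Both facts follow from the theory of Bruck and Reich [13]. We ask:

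*Does the gap still converge when the system has no solution?*

The answer is affirmative for alternating projections onto two convex sets (Bauschke and Borwein [7]), and for two proximal mappings when the associated objective is bounded below (Bauschke, Combettes and Reich [10]). These methods decrease an objective function. However, $G$ is a product of four steps, and already the cycles of three projections have no variational characterization [4].

For three or more projections the question goes back to Bauschke, Borwein and Lewis [8]. Bauschke [6] proved that the *sum* of the steps in one sweep tends to zero; see [16, 18] for rates and [11] for more general mappings. Alwadani, Bauschke, Revalski and Wang [1] constructed the natural candidates for the limits of the individual steps; see also [2]. To our knowledge, convergence of the individual steps has not been proved for general convex sets without cycles.

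In this paper we prove that the gap of (1.2) converges strongly whenever $B_i=\nabla\varphi_i$, with $\varphi_i$ convex on $H$, and $\rho\varphi_1+\eta\varphi_2$ is bounded below on $C$. We obtain the corresponding result for (1.3) in a Hilbert space, with potential data and slowly varying $\alpha_n$. We also prove that the steps of cyclic projections in a Hilbert space converge strongly, with no assumption on the closed convex sets beyond nonemptiness.

A duality argument in the spirit of [1, 2] gives convergence of the steps in the mean. To reach the sequence itself, we prove that every orbit of a product of convex gradient steps, as defined in Section 2, satisfies
$$\|x_{n+1}-x_n\|\le\frac{\mathrm{const}}{n}\max_{k\le n}\|x_k-x_0\|.\tag{1.4}$$
For projections onto linear subspaces, a $1/n$ estimate is known as the Ritt property; see [3, 17]. In continuous time, estimates of this kind go back to Brezis [12] for subdifferentials. Our proof rests on a variant of angle-boundedness, for which see [5]. The paper ends with examples showing the role of the hypotheses.

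## 2. Preliminaries

We write $\psi^*$ for the Fenchel conjugate of $\psi$. The following standard results will be used.

**Proposition 2.1.** ([5], [9, Theorem 18.15]) *For a Fréchet differentiable convex function $\psi$ on a Hilbert space and $L>0$, the following are equivalent:*

(i) *$\nabla\psi$ is $L$-Lipschitz;*

(ii) *$\nabla\psi$ is $\frac1L$-inverse-strongly monotone;*

(iii) *$\psi^*-\frac1{2L}\|\cdot\|^2$ is convex.*

**Proposition 2.2.** (Fenchel duality, [9, Chapter 15]) *Let $\psi$ be a finite continuous convex function on a Hilbert space, bounded below on a nonempty closed convex set $D$. Then*
$$\inf_D\psi=\max_e\Big\{\inf_{x\in D}\langle e,x\rangle-\psi^*(e)\Big\}.$$

**Lemma 2.3.** ([19]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nt_n$ for large $n$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. If $t\ge0$ and $\limsup t_n\le t$, then $\limsup a_n\le t$.*

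The usual statement has $t=0$; apply it to $\max\{a_n-t,0\}$.

Fix $L\in[1,2)$. A *gradient step* is a mapping $I-\nabla\psi$, where $\psi:H\to\mathbb R$ is convex and $\nabla\psi$ is $L$-Lipschitz. The projection $P_C$ is a gradient step, with $\psi=\frac12\operatorname{dist}(\cdot,C)^2$. So is the proximal mapping of a proper lower semicontinuous convex function, with $\psi$ its Moreau envelope.

To cover both (1.2) and (1.3), we consider convex combinations of products of gradient steps:
$$W=\sum_{s=1}^{\ell}\lambda_s(I-\nabla\psi_{s,m})\cdots(I-\nabla\psi_{s,1}),\qquad\lambda_s>0,\quad\sum_s\lambda_s=1.\tag{2.1}$$
Shorter products are padded with $\psi=0$. We associate with $W$ the function
$$\Phi(x)=\sum_{s,i}\lambda_s\psi_{s,i}(x).$$
The intermediate points and the individual steps are
$$u_{s,1}(x)=x,\qquad g_{s,i}(x)=\nabla\psi_{s,i}(u_{s,i}(x)),\qquad u_{s,i+1}(x)=u_{s,i}(x)-g_{s,i}(x).$$

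Let $\mathbf H$ be the space of arrays $e=(e_{s,i})_{s\le\ell,\,i\le m}$ with entries in $H$. Give it the inner product $[e,e']=\sum_{s,i}\lambda_s\langle e_{s,i},e'_{s,i}\rangle$ and the corresponding norm $|\cdot|$. Denote by $\bar x$ the array all of whose entries equal $x$, and put
$$\Psi(e)=\sum_{s,i}\lambda_s\psi_{s,i}(e_{s,i}),\qquad\Sigma e=\sum_{s,i}\lambda_se_{s,i},\qquad(\Lambda e)_{s,i}=\sum_{k<i}e_{s,k}.$$
Then $\Psi$ is convex with $L$-Lipschitz gradient on $\mathbf H$. Moreover, $[\bar x,e]=\langle x,\Sigma e\rangle$, $|\Lambda e|\le m|e|$, and
$$u(x)=\bar x-\Lambda g(x),\qquad g(x)=\nabla\Psi(u(x)),\qquad Wx=x-\Sigma g(x).\tag{2.2}$$
The first two equations form a triangular system and determine $g(x)$ uniquely. By convexity of the squared norm,
$$\|\Sigma e\|^2\le\sum_s\lambda_s\Big\|\sum_ie_{s,i}\Big\|^2=2[\Lambda e,e]+|e|^2.\tag{2.3}$$
Consequently,
$$\|\xi-\Sigma e\|^2\le\|\xi\|^2-2[\bar\xi-\Lambda e,e]+|e|^2,\quad\forall\xi\in H,\ e\in\mathbf H.\tag{2.4}$$
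Finally, set
$$T=I-W,\qquad D(x,y)=\|x-y\|^2-\|Wx-Wy\|^2,\qquad K=\frac m{2-L}\ge1.$$

**Lemma 2.4.** *The mapping $W$ is nonexpansive, and for all $x,y,z,w\in H$,*
$$\langle Tx-Ty,z-w\rangle\le K\big(D(z,y)+D(w,x)+D(x,y)+D(z,w)\big).\tag{2.5}$$

*Proof.* Put $b(x,y)=[g(x)-g(y),u(x)-u(y)]$. Proposition 2.1 gives $|g(x)-g(y)|^2\le Lb(x,y)$. Apply (2.4) with $\xi=x-y$ and $e=g(x)-g(y)$ to obtain
$$D(x,y)\ge(2-L)b(x,y)\ge\frac{2-L}L|g(x)-g(y)|^2.\tag{2.6}$$
In particular, $W$ is nonexpansive. Next, let
$$\Delta(x,y)=\Psi(u(x))-\Psi(u(y))-[g(y),u(x)-u(y)].$$
Then $\Delta\ge0$ and $\Delta(x,y)+\Delta(y,x)=b(x,y)$. Hence
$$[g(x)-g(y),u(z)-u(w)]=\Delta(z,y)-\Delta(z,x)-\Delta(w,y)+\Delta(w,x)\le b(z,y)+b(w,x).$$
By (2.2),
$$\langle Tx-Ty,z-w\rangle=[g(x)-g(y),u(z)-u(w)]+[g(x)-g(y),\Lambda(g(z)-g(w))].$$
The last term is at most $\frac m2\big(|g(x)-g(y)|^2+|g(z)-g(w)|^2\big)$. Now (2.5) follows from (2.6). $\square$

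The next lemma identifies the limit of the steps. It adapts the dual problem of [1, 2] to forward steps and convex combinations. Let $V=\ker\Sigma$.

**Lemma 2.5.** *Suppose that $\Phi$ is bounded below; this is automatic if $W$ has a fixed point. There is exactly one $g^*\in V$ such that*
$$g^*\ \text{ minimizes }\ e\mapsto\Psi^*(e)+[\Lambda g^*,e]\ \text{ over }V,\tag{2.7}$$
*and the minimum is finite. The function*
$$\varepsilon(z)=\Psi(\bar z-\Lambda g^*)+\Psi^*(g^*)+[\Lambda g^*,g^*],\qquad z\in H,$$
*has infimum zero. If $Wz=z$, then $g(z)=g^*$ and $\varepsilon(z)=0$.*

*Proof.* For $e\in V$ and $c\in\mathbf H$ we have
$$\Psi(\bar z-c)\ge-\Psi^*(e)-[c,e],\quad\forall z\in H.\tag{2.8}$$
If $Wz=z$, then $g(z)\in V$ and $\Psi^*(g(z))<\infty$. Taking $c=0$ shows that $\Phi$ is bounded below.

Conversely, if $\Phi$ is bounded below, Proposition 2.2, applied to the subspace of constant arrays, shows that $\Psi^*$ is finite somewhere on $V$. By (2.8) and Proposition 2.2, for every $c\in\mathbf H$,
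$$\inf_z\Psi(\bar z-c)=-\min_{e\in V}\{\Psi^*(e)+[c,e]\}\in\mathbb R.\tag{2.9}$$

The restriction $\chi$ of $\Psi^*-\frac1{2L}|\cdot|^2$ to $V$ is proper, lower semicontinuous and convex. By (2.3), the bounded operator $Q=P_V(\frac1LI+\Lambda)$ on $V$ satisfies $[Qe,e]\ge(\frac1L-\frac12)|e|^2$. Thus $I-tQ$ is a contraction for small $t>0$. Condition (2.7) means that $0\in\partial\chi(g^*)+Qg^*$, that is,
$$g^*=\operatorname{prox}_{t\chi}(g^*-tQg^*).$$
Banach's theorem gives existence and uniqueness. Taking $c=\Lambda g^*$ in (2.9) gives $\inf\varepsilon=0$.

If $Wz=z$, then $\bar z-\Lambda g(z)\in\partial\Psi^*(g(z))$ and $\bar z\perp V$. So $g(z)$ satisfies (2.7) and equals $g^*$. The equality case of the Fenchel–Young inequality gives $\varepsilon(z)=0$. $\square$

**Lemma 2.6.** *If $\Phi$ is bounded below, then for all $x,z\in H$,*
$$\|Wx-z\|^2\le\|x-z\|^2-\frac{2-L}{2L}|g(x)-g^*|^2+\frac4{2-L}\,\varepsilon(z).\tag{2.10}$$

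*Proof.* Put $\zeta=\bar z-\Lambda g^*$, $g=g(x)$, $u=u(x)$ and $e=g-g^*$. The function
$$\theta=\Psi^*+\Psi(\zeta)-[\zeta,\cdot\,]$$
is nonnegative and $\frac1L$-strongly convex. Also $\theta(g^*)=\varepsilon(z)$ and $u-\zeta\in\partial\theta(g)$. Therefore, for $0<t<1$,
$$0\le\theta((1-t)g^*+tg)\le(1-t)\varepsilon(z)+t\theta(g)-\frac{t(1-t)}{2L}|e|^2,$$
$$\varepsilon(z)\ge\theta(g)-[u-\zeta,e]+\frac1{2L}|e|^2.$$
Eliminating $\theta(g)$, we find
$$[u-\zeta,e]\ge\frac{2-t}{2L}|e|^2-\frac{\varepsilon(z)}t.$$
Now use (2.4) with $\xi=x-z$, noting that $\xi-\Sigma e=Wx-z$ and $\bar\xi-\Lambda e=u-\zeta$. The choice $t=1-L/2$ gives (2.10). $\square$

## 3. Main results

**Theorem 3.1.** *Let $H$ be a real Hilbert space, let $W$ be given by (2.1), and let $x_{n+1}=Wx_n$ with $x_0\in H$.*

(i) *For every $n\ge1$,*
$$\|x_{n+1}-x_n\|\le\frac{6400\,m}{(2-L)\,n}\max_{k\le n}\|x_k-x_0\|.\tag{3.1}$$

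(ii) *If $\Phi$ is bounded below, then for every $n\ge1$,*
$$|g(x_n)-g^*|^2+n\|x_{n+1}-x_n\|^2\le M\inf_{z\in H}\Big\{\varepsilon(z)+\frac{\|x_0-z\|^2}n\Big\},\tag{3.2}$$
*where $M$ depends only on $m$ and $L$. In particular, $g(x_n)\to g^*$ strongly, whether or not $W$ has a fixed point.*

*Proof.* Write
$$\sigma_n=\|x_{n+1}-x_n\|,\qquad R_n=\max_{k\le n}\|x_k-x_0\|,\qquad v_h(a)=\frac{x_a-x_{a+h}}h,$$
for integers $a\ge0$ and $h\ge1$. Since $W$ is nonexpansive, $\{\sigma_n\}$ is nonincreasing and $\|v_h(a)\|\le R_h/h$. The proof has four steps.

**Step 1.** We claim that, for $n\ge0$ and $h\ge1$,
$$\sum_{a\ge n}\|v_h(a)-v_{2h}(a)\|^2\le8Kh\,\sigma_n^2.\tag{3.3}$$
For fixed $0\le j,k\le2h$, telescoping gives
$$\sum_{a\ge n}D(x_{a+j},x_{a+k})\le\|x_{n+j}-x_{n+k}\|^2\le4h^2\sigma_n^2.\tag{3.4}$$
Consider the second difference
$$\delta(a)=x_a-2x_{a+h}+x_{a+2h}=\sum_{j=0}^{h-1}(Tx_{a+j}-Tx_{a+h+j}).$$
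Its squared norm equals
$$\sum_{j=0}^{h-1}\Big(\langle Tx_{a+j}-Tx_{a+h+j},\,x_a-x_{a+h}\rangle+\langle Tx_{a+j}-Tx_{a+h+j},\,x_{a+2h}-x_{a+h}\rangle\Big).$$
Apply (2.5) to each of these $2h$ inner products. This bounds $\|\delta(a)\|^2$ by $K$ times a sum of $8h$ terms $D(x_{a+j},x_{a+k})$, whose offsets $j,k\in[0,2h]$ do not depend on $a$. By (3.4),
$$\sum_{a\ge n}\|\delta(a)\|^2\le32Kh^3\sigma_n^2.$$
Since $v_h(a)-v_{2h}(a)=\delta(a)/(2h)$, this is (3.3).

**Step 2.** Let $N=2^J$, where $J\ge0$. Minkowski's inequality and (3.3) with $h=1,2,\dots,2^{J-1}$ give
$$\Big(\sum_{a\ge n}\|v_1(a)-v_N(a)\|^2\Big)^{1/2}\le\sqrt{8K}\,\sigma_n\sum_{j=0}^{J-1}2^{j/2}\le7\sqrt{KN}\,\sigma_n.\tag{3.5}$$

**Step 3.** We prove by induction that $n\sigma_n\le6400KR_n$, which is (3.1). If $1\le n<1600K$, then $n\sigma_n\le n\sigma_0\le1600KR_n$.

Let $n\ge1600K$. Put $n'=\lceil n/2\rceil<n$, and choose $N=2^J$ with
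$$\frac n{3200K}<N\le\frac n{1600K}.$$
The interval $[n',n]$ contains at least $n/2$ integers. By (3.5), one of them, say $a$, satisfies
$$\|v_1(a)-v_N(a)\|\le7\sqrt{2KN/n}\;\sigma_{n'}\le\tfrac14\sigma_{n'}.$$
Hence
$$\sigma_n\le\sigma_a=\|v_1(a)\|\le\frac{R_n}N+\frac14\sigma_{n'}.$$
Multiplying by $n$ and using the induction hypothesis, we get
$$n\sigma_n\le3200KR_n+\tfrac12n'\sigma_{n'}\le6400KR_n.$$

**Step 4.** We prove (ii). Fix $z\in H$ and $n\ge1$, and define $R\ge0$ by
$$R^2=\|x_0-z\|^2+\frac{4n}{2-L}\varepsilon(z).$$
By (2.10), $\|x_k-z\|\le R$ for $k\le n$. Thus $R_n\le2R$, and Step 3 yields $\sigma_n\le12800KR/n$. A second application of (2.10) gives
$$\begin{aligned}\frac{2-L}{2L}|g(x_n)-g^*|^2&\le\frac4{2-L}\varepsilon(z)+\|x_n-z\|^2-\|x_{n+1}-z\|^2\\&\le\frac{R^2}n+2R\sigma_n\le(1+25600K)\frac{R^2}n.\end{aligned}$$
These two estimates imply (3.2). Its right-hand side tends to zero because $\inf\varepsilon=0$. $\square$

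The same limit is reached when a slowly vanishing viscosity term is added.

**Theorem 3.2.** *Let $W$ be given by (2.1), with $\Phi$ bounded below. Let $f:H\to H$ be a contraction with coefficient $k\in[0,1)$, let $b\in[0,1)$, and suppose that*

(i) *$0<\alpha_n\le1-b$ and $\alpha_n\to0$;*

(ii) *$\alpha_{n+1}^{-1}-\alpha_n^{-1}\to0$.*

*Then every sequence defined by*
$$x_{n+1}=\alpha_nf(x_n)+bx_n+(1-\alpha_n-b)Wx_n$$
*satisfies $g(x_n)\to g^*$ strongly.*

*Proof.* The assumptions imply $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n=1+o(\alpha_n)$. Put $\gamma=(1-k)/2$ and $\delta(z)=4\varepsilon(z)/(2-L)$.

**Step 1.** We show that $\|x_n\|=o(\alpha_n^{-1/2})$. Fix $z\in H$. Convexity of the square gives
$$\|f(x_n)-z\|^2\le k\|x_n-z\|^2+\frac{\|f(z)-z\|^2}{1-k}.$$
Together with (2.10), this yields
$$\|x_{n+1}-z\|^2\le(1-2\gamma\alpha_n)\|x_n-z\|^2+\delta(z)+O(\alpha_n).$$
So, for large $n$, the numbers $a_n=\alpha_n\|x_n-z\|^2$ satisfy
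$$a_{n+1}\le(1-\gamma\alpha_n)a_n+\alpha_n(\delta(z)+o(1)).$$
By Lemma 2.3, $\limsup\alpha_n\|x_n\|^2=\limsup a_n\le\delta(z)/\gamma$. The assertion follows since $\inf\delta=0$.

**Step 2.** We show that $\|x_n-Wx_n\|=o(\alpha_n^{1/2})$. By Step 1, $\|f(x_n)-Wx_n\|=o(\alpha_n^{-1/2})$. Subtracting consecutive instances of the recursion, we obtain
$$\|x_{n+2}-x_{n+1}\|\le(1-2\gamma\alpha_{n+1})\|x_{n+1}-x_n\|+|\alpha_{n+1}-\alpha_n|\,\|f(x_n)-Wx_n\|.$$
The last term is $o(\alpha_n^{3/2})$. Hence $t_n=\alpha_n^{-1/2}\|x_{n+1}-x_n\|$ satisfies $t_{n+1}\le(1-\gamma\alpha_n)t_n+o(\alpha_n)$, and $t_n\to0$ by Lemma 2.3. It remains to use
$$(1-b)(x_n-Wx_n)=x_n-x_{n+1}+\alpha_n(f(x_n)-Wx_n).$$

**Step 3.** By (2.10) and the preceding steps, for each fixed $z$,
$$\frac{2-L}{2L}|g(x_n)-g^*|^2\le\delta(z)+2\|x_n-z\|\,\|x_n-Wx_n\|=\delta(z)+o(1).$$
Since $\inf\delta=0$, we conclude that $g(x_n)\to g^*$. $\square$

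We now answer the question from the introduction.

**Corollary 3.3.** *Let $B_i=\nabla\varphi_i$, where $\varphi_1,\varphi_2:H\to\mathbb R$ are convex. Let $B_1$ and $B_2$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $0<\rho<2\alpha$, $0<\eta<2\beta$. Suppose that*
$$\inf_C(\rho\varphi_1+\eta\varphi_2)>-\infty.\tag{3.6}$$
*Then, for the method (1.2), the sequences $\{x_n-y_n\}$, $\{B_2x_n\}$ and $\{B_1y_n\}$ converge strongly to limits independent of $x_0$.*

*If (1.1) has a solution $(x^*,y^*)$, then (3.6) is automatic, and for $n\ge1$,*
$$\|x_{n+1}-x_n\|\le\frac{M'\|x_0-x^*\|}n,\qquad\|(x_n-y_n)-(x^*-y^*)\|\le\frac{M'\|x_0-x^*\|}{\sqrt n},$$
*where $M'$ depends only on $\rho/\alpha$ and $\eta/\beta$.*

*Proof.* The mapping $G$ has the form (2.1), with $\ell=1$, $m=4$, $L=\max\{1,\rho/\alpha,\eta/\beta\}$ and
$$\psi_1=\eta\varphi_2,\qquad\psi_3=\rho\varphi_1,\qquad\psi_2=\psi_4=\tfrac12\operatorname{dist}(\cdot,C)^2.$$
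Thus $\Phi=\varphi+\operatorname{dist}(\cdot,C)^2$, where $\varphi=\rho\varphi_1+\eta\varphi_2$. Assume (3.6), and let $e$ attain the maximum in Proposition 2.2 for $\varphi$ and $C$. Then
$$\varphi(x)\ge\langle e,P_Cx\rangle-\varphi^*(e)-\|e\|\operatorname{dist}(x,C)\ge\inf_C\varphi-\|e\|\operatorname{dist}(x,C).$$
So $\Phi$ is bounded below. Conversely, a lower bound for $\Phi$ clearly implies (3.6).

Since $g_1(x_n)=\eta B_2x_n$, $g_3(x_n)=\rho B_1y_n$ and $g_1(x_n)+g_2(x_n)=x_n-y_n$, Theorem 3.1 gives the convergence. For the last assertions, use Lemma 2.5 and take $z=x^*$ in (3.2). $\square$

Condition (3.6) is strictly weaker than solvability. For instance, let $C=\mathbb R^2$, $\rho=\eta=1$ and $\varphi_{1,2}(s,t)=\log(1+e^{-s})+\frac12(t\pm1)^2$. Both functions are nonnegative, but $G$ strictly increases the first coordinate of every point.

**Corollary 3.4.** *Assume the hypotheses of Corollary 3.3, including (3.6). In (1.3), let $x_0\in C$, let $f:C\to C$ be a contraction, and let $\lambda,\mu>0$ with $\lambda+\mu<1$. Take $S_n\equiv P_Z$, where $Z\subset C$ is nonempty, closed and convex. Take $J_{r_n}\equiv J_r=(I+r\partial\phi)^{-1}$, where $r>0$ and $\phi$ is proper, lower semicontinuous, convex and bounded below, with domain in $C$. Let $\beta_n\equiv b$ and $\alpha_n$ be as in Theorem 3.2.*

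*Then $x_n-y_n$, $x_n-Gx_n$, $x_n-P_Zx_n$ and $x_n-J_rx_n$ all converge strongly, whether or not a common solution exists.*

*Proof.* The mapping $W=\lambda G+\mu P_Z+(1-\lambda-\mu)J_r$ has the form (2.1), and each of its three contributions to $\Phi$ is bounded below. The iterates stay in $C$, so we may replace $f$ by $fP_C$. Each listed sequence is a sum of entries of $g(x_n)$. Apply Theorem 3.2. $\square$

**Corollary 3.5.** *Let $C_1,\dots,C_m$ be nonempty closed convex subsets of a real Hilbert space. Put*
$$x_n^0=x_n,\qquad x_n^i=P_{C_i}x_n^{i-1}\quad(1\le i\le m),\qquad x_{n+1}=x_n^m.$$

(i) *For each $i$, the step $x_n^{i-1}-x_n^i$ converges strongly to a vector independent of $x_0$.*

(ii) *$\max_i\operatorname{dist}(x_n,C_i)\to0$ if and only if $\inf_{x}\max_i\operatorname{dist}(x,C_i)=0$.*

(iii) *If $z\in\bigcap_iC_i$, then for $n\ge1$ and a constant $M_m$ depending only on $m$,*
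$$\|x_{n+1}-x_n\|\le\frac{M_m\|x_0-z\|}n,\qquad\max_i\operatorname{dist}(x_n,C_i)\le\frac{M_m\|x_0-z\|}{\sqrt n}.$$

*Proof.* Take $\ell=L=1$ and $\psi_i=\frac12\operatorname{dist}(\cdot,C_i)^2$. Then $\Phi\ge0$, and (i) follows from Theorem 3.1.

If the infimum in (ii) vanishes, then (2.9) gives $\min_V\Psi^*=0=\Psi^*(0)$. Thus $0$ satisfies (2.7), and $g^*=0$. Since
$$\operatorname{dist}(x_n,C_i)\le\|x_n-x_n^i\|\le\sqrt m\,|g(x_n)|,$$
the distances tend to zero. The converse in (ii) is obvious. Finally, (iii) follows from (3.2) with $\varepsilon(z)=0$. $\square$

Both powers of $n$ in (iii) are optimal: for a given $n$, take two lines in the plane meeting at angle $n^{-1/2}$, and start from a unit vector on the second line. Part (iii) extends to convex sets the powers known for linear subspaces [3, 17]. The general theory of averaged mappings gives the powers $n^{-1/2}$ and $n^{-1/4}$.

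We turn to the hypotheses. The step size inequalities must be strict. Indeed, for $H=C=\mathbb R$, $B_1=0$, $B_2=I$ and $\eta=2$, the gap is $2(-1)^nx_0$. The next two examples have $C=\mathbb R^2$ and $\rho=\eta=1$.

**Example 3.6.** *Condition (3.6) cannot be omitted, even when the objective decreases very slowly.*

Let $h\in C^2[0,\infty)$ satisfy
$$h'<0,\qquad(h')^2\le h''\le\tfrac14,\qquad h(s)\to-\infty.$$
Examples are $-\log(s+2)$ and $-\log\log(s+9)$. Necessarily $h'(s)\to0$. The function $\vartheta=\frac14\sin h$ satisfies $|\vartheta'|\le\frac14|h'|\le\frac18$ and $|\vartheta''|\le\frac12h''$. Extend $h$ and $\vartheta$ affinely to $s<0$ as $C^1$ functions.

Choose an even $\omega\in C^2(\mathbb R)$ with $0\le\omega''\le1$, $|\omega'|\le1$, and $\omega(\tau)=\tau^2/2$ for $|\tau|\le\frac12$. Set
$$\varphi_1(s,t)=\tfrac12h(s)+\omega(t-\vartheta(s)),\qquad\varphi_2(s,t)=\tfrac12h(s)+\omega(t+\vartheta(s)).$$
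These functions are $C^1$, and $\varphi_1+\varphi_2\ge h(s)$. For $s\ne0$ their Hessians are
$$\omega''\,(\mp\vartheta',1)\otimes(\mp\vartheta',1)+\big(\tfrac12h''\mp\omega'\vartheta''\big)(1,0)\otimes(1,0),$$
which lie between $0$ and $\frac43I$. So the $\varphi_i$ are convex, and we may take $\alpha=\beta=\frac34$.

Start at the origin, and write $x_n=(s_{2n},t_{2n})$, $y_n=(s_{2n+1},t_{2n+1})$. Induction gives $|t_k|\le\frac14$ and
$$t_{k+1}=(-1)^{k+1}\vartheta(s_k),\qquad\tfrac38|h'(s_k)|\le s_{k+1}-s_k\le\tfrac58|h'(s_k)|.$$
Thus $s_k\to\infty$, and $h(s_k)\to-\infty$ with increments tending to zero. It follows that
$$x_n-y_n=\big(0,\tfrac12\sin h(s_{2n})\big)+o(1),$$
whose cluster set is the segment $\{0\}\times[-\frac12,\frac12]$.

**Example 3.7.** *The gradient structure cannot be omitted, even if each $B_i$ has a zero.* For gradients of convex functions, the existence of such zeros would imply (3.6).

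For $k\ge0$, put
$$s_k=4\sqrt k,\qquad\Delta_k=s_{k+1}-s_k,\qquad\tau_k=2+\sin\log(k+1),\qquad p_k=(s_k,(-1)^k\tau_k).$$
Let $\Gamma_2$ consist of the pairs $(p_{k+1},p_k-p_{k+1})$ with $k$ even, together with $((0,-11),0)$. Define $\Gamma_1$ in the same way, using odd $k$ and $((0,11),0)$.

Both sets are monotone. Indeed, let $k>l$ have the same parity, and put $c=\log\frac{k+1}{l+1}$. The Cauchy–Schwarz inequality gives
$$(s_{k+1}-s_{l+1})(\Delta_l-\Delta_k)\ge\int_l^k\frac{2\,du}{(u+1)^{1/2}}\int_l^k\frac{du}{(u+1)^{3/2}}\ge2c^2.$$
The second coordinates contribute
$$-(\tau_{k+1}-\tau_{l+1})(\tau_k+\tau_{k+1}-\tau_l-\tau_{l+1})\ge-2c^2.$$
For the additional pair, the required inequality is
$$-s_{k+1}\Delta_k+(11-\tau_{k+1})(\tau_k+\tau_{k+1})\ge-16+16=0.$$

Extend $\Gamma_i$ to a maximal monotone operator $A_i$, and put $B_i=I-(I+A_i)^{-1}$. By Minty's theorem, $B_i$ is defined on $\mathbb R^2$. It is 1-inverse-strongly monotone and has a zero. Starting from $p_0$, the method (1.2) gives $x_n=p_{2n}$ and $y_n=p_{2n+1}$. The cluster set of the gap is $\{0\}\times[2,6]$.

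**Example 3.8.** *Corollary 3.5(i) fails for sunny nonexpansive retractions in $\ell_p$, $1<p<\infty$, $p\ne2$, already for two affine subspaces.*

For $N\ge2$, give $\mathbb Z/2N\mathbb Z$ the measure $\nu_N$ with mass $1/N$ at $0$ and mass $1$ at every other point. Let $P_N$ and $Q_N$ be the conditional expectations for the partitions into pairs $\{2j,2j+1\}$ and $\{2j+1,2j+2\}$, respectively. The space $\ker P_N\cap\ker Q_N$ is spanned by $w(j)=(-1)^j/\nu_N(\{j\})$, and
$$\|w\|_a^a=2N-1+N^{a-1},\quad\forall a>1.$$
By von Neumann's theorem, $((I-Q_N)(I-P_N))^n(I-Q_N)$ converges to the $L_2(\nu_N)$-orthogonal projection onto $\mathbb Rw$. With $p'$ the conjugate exponent and $q=\max\{p,p'\}>2$, the norm of this projection on $L_p(\nu_N)$ is
$$\frac{\|w\|_p\|w\|_{p'}}{\|w\|_2^2}\ge\frac13N^{1-2/q}\longrightarrow\infty.$$

The $\ell_p$-sum $E$ of the spaces $L_p(\nu_N)$ is isometric to $\ell_p$. On it, $P=\bigoplus P_N$ and $Q=\bigoplus Q_N$ are norm one projections. By the uniform boundedness principle, there is $a\in E$ for which
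$$z_n=((I-Q)(I-P))^n(I-Q)a$$
is unbounded. The mappings $P$ and $x\mapsto a+Q(x-a)$ are sunny nonexpansive retractions. Put $x_0=0$, $y_n=a+Q(x_n-a)$ and $x_{n+1}=Py_n$. Then
$$x_{n+1}-y_n=(I-P)(x_n-y_n),\qquad x_{n+1}-y_{n+1}=(I-Q)(x_{n+1}-y_n).$$
Hence $x_n-y_n=-z_n$, and the gap is unbounded.

**Remark 3.9.** For $p>2$, the space in Example 3.8 belongs to the class considered in [14]. The example uses two different sets, so it is not an instance of the one-set system of that paper. We do not claim an analogue of Corollary 3.3 for that system outside Hilbert spaces.
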